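# The complexity of an interior-point trust-funnel algorithm on smooth problems of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Curtis, Gould, Robinson and Toint (Math. Program. 161:73–134, 2017) proved that their interior-point trust-funnel algorithm converges, but gave no rate. We bound the total number of iterations it needs to reach an unscaled $\varepsilon$-KKT point from a possibly infeasible start, under their compactness and regularity assumptions and for a suitable choice of its parameters. Let the problem have $N$ variables and functions of class $C^r$, $r\ge2$, and put $\beta=\min\{1,(N-1)/(r-1)\}$. Up to logarithms, the bound is $\varepsilon^{-(3+\beta)/2}$ for arbitrary admissible inexact steps. It is $\varepsilon^{-1-\beta}$ under a safeguard that concerns only very small slacks and that the Cauchy step always satisfies. For $C^\infty$ problems the latter exponent is arbitrarily close to one, with no convexity, second-order or Łojasiewicz condition. The constants depend on the dimensions. For every $N$ and $r$, we show that the exponent $1+\beta$ is attained on a barrier subproblem when bounded Hessian approximations are allowed. The main tool is a quantitative Sard theorem for barrier functions that is uniform in the barrier parameter.

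**Keywords** Nonlinear optimization · Barrier-SQP methods · Funnel mechanism · Worst-case complexity · Quantitative Sard theorem

**Mathematics Subject Classification** 49M37 · 65K05 · 90C26 · 90C30 · 90C51 · 90C60

## 1 Introduction

We study the number of iterations needed to find an approximate KKT point of

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\le0,\tag{NP}$$

where $f:\mathbb R^N\to\mathbb R$ and $c:\mathbb R^N\to\mathbb R^M$ are smooth and possibly nonconvex. The method is the interior-point trust-funnel algorithm of Curtis, Gould, Robinson and Toint [6], which extends that of Gould and Toint [9]. It is matrix-free, accepts inexact steps, and uses neither a merit function nor a filter. The main results on it, [6, Theorems 4.31 and 5.1], assume bounded iterates and full-rank conditions. They state that each barrier subproblem is solved in finitely many iterations and that, unless an infeasible stationary point is returned, some limit point is a KKT point.

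Complexity bounds are known for other methods, with criticality measures that vary between papers. First-order methods attain $\mathcal O(\varepsilon^{-2})$ [1,5,15] and cubic regularization attains $\mathcal O(\varepsilon^{-3/2})$ [4]. Under a regularity condition, models built from derivatives of order $p$ give $\mathcal O(\varepsilon^{-(p+1)/p})$ [2]. Among barrier methods for nonconvex constraints, Hinder and Ye [11] reach a Fritz John point in $\mathcal O(\varepsilon^{-7/4})$ trust-region steps. Jiang et al. [12] reach a KKT point in $\mathcal O(\varepsilon^{-2})$ first-order steps, or $\mathcal O(\varepsilon^{-7/4})$ with Lipschitz Hessians, assuming a strictly feasible start and linearly independent active gradients. Curtis, Robinson and Samadi [7] bound the feasibility phase of a modified trust-funnel method, and claim no bound for the original one.

These exponents do not depend on $N$, and the lower bounds of [3] use problems whose dimension grows as $\varepsilon\to0$. The setting of [6] is different: the iterates stay in a compact subset of a fixed space. We show that this forces much faster progress when the functions are smooth. With $\beta=\min\{1,(N-1)/(r-1)\}$, under Assumptions 1.1, 2.1 and 2.2 and for the parameters of Algorithm 2, we obtain the following exponents of $1/\varepsilon$ in the total iteration count, up to logarithms.

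| Problem functions | Any admissible steps | Steps satisfying (2.9) |
|---|---|---|
| $C^r$, $r\ge2$ | $(3+\beta)/2$ | $1+\beta$ |
| $C^\infty$ | any number above $3/2$ | any number above $1$ |
| Polynomial | $3/2$ | $1$ |

Condition (2.9) only selects among the steps that [6] already allows, so both columns concern the original algorithm. The exponent $1+\beta$ is below $3/2$ once $r>2N-1$. For $C^\infty$ problems it can be taken below $(p+1)/p$ for any fixed $p$, although the algorithm needs only first derivatives and does not use $r$. For a barrier subproblem with bounded Hessian approximations, we prove that $1+\beta$ is exact. We also prove that, without (2.9), no amount of smoothness brings the exponent below $3/2$ when $N\ge3$.

We know of no earlier exponent below $3/2$ for an SQP or interior-point method on general smooth nonconvex problems. The closest results concern a fixed unconstrained problem. Steepest descent then needs $o(\varepsilon^{-2})$ iterations [10], and $o(\varepsilon^{-1})$ if the function is definable in an o-minimal structure and its gradient trajectories are bounded [13]. Our bounds need no definability and are uniform over bounded sets of $C^r$ problems with common regularity constants. Their constants grow with the dimensions. They are also not claimed to be optimal among all algorithms, since in fixed dimension a method that samples a grid can save evaluations [16].

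The idea is that a descent method is slow only where its criticality measure is small, and that the values of a smooth function at such points form a small set. For unconstrained functions the second fact is Yomdin's quantitative Sard theorem [18], whose method of proof we follow. Three obstacles arise here: the derivatives of the barrier function are unbounded, inexact steps can make slacks exponentially small, and a funnel method is not monotone.

Sect. 2 recalls the algorithm and states our assumptions. Sect. 3 proves the Sard theorem for barrier functions. Sect. 4 gives upper and lower bounds for one barrier subproblem, and Sect. 5 treats (NP). Sect. 6 discusses what remains open.

### 1.1 Notation

We write $g=\nabla f$ and let $J$ be the Jacobian of $c$. Norms are Euclidean, $e$ is the vector of ones, $[s]_i$ is the $i$th entry of $s$, and $S=\operatorname{diag}(s)$. For a matrix $A$ with $M$ rows, $\sigma_{\min}(A)=\min_{\|y\|=1}\|A^Ty\|$. The outer Lebesgue measure of $V\subset\mathbb R$ is $|V|$. We write $a\lesssim b$ or $a=\mathcal O(b)$ if $a\le\kappa b$ for a constant $\kappa$, in the sense specified in Sect. 2.3.

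### 1.2 NLP and barrier preliminaries

**Assumption 1.1** The functions $f$ and $c$ are of class $C^r$ for an integer $r\ge2$.

The case $r=2$ is the assumption of [6]. We set

$$\beta:=\min\Big\{1,\frac{N-1}{r-1}\Big\}.\tag{1.1}$$

For slacks $s>0$ and a barrier parameter $\mu\in(0,1]$, define

$$f(x,s):=f(x)-\mu\sum_{i=1}^M\ln[s]_i,\qquad c(x,s):=c(x)+s,\qquad v(x,s):=\|c(x,s)\|.$$

The barrier subproblem is to minimize $f(x,s)$ subject to $c(x,s)=0$. A *slack reset* replaces $s$ by $\max\{s,-c(x)\}$. It increases neither $f(x,s)$ nor $v(x,s)$.

**Definition 1.1** A triple $(x,s,y)$ with $(s,y)>0$ is an *$\varepsilon$-KKT point* if

$$\|g(x)+J(x)^Ty\|\le\varepsilon,\qquad\|c(x,s)\|\le\varepsilon,\qquad\|Sy\|\le\varepsilon.$$

## 2 The trust-funnel algorithm for the barrier subproblem

This section restates [6, Algorithm 2] in scaled variables, so that a step $d=(d^x,d^s)$ leads from $(x_k,s_k)$ to $(x_k+d^x,\,s_k+S_kd^s)$. The parameters satisfy

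- $\kappa_{\rm fbn},\kappa_{\rm fbt},\kappa_{\rm B},\kappa_\chi,\kappa_\delta,\kappa_\omega,\kappa_{\rm tg},\kappa_{\rm t1},\kappa_{\rm t2}\in(0,1)$ and $0<\kappa_{\rm vv}<\kappa_{\rm tt}<1$;
- $\kappa_{\rm vf},\kappa_{\rm ca}>0$ and $\kappa_{\rm v},\kappa_{\rm tn},\kappa_{\rm cr}>1$;
- $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$.

The forcing functions $\omega_n$ and $\omega_t$ are continuous, strictly increasing and zero at zero, with $\omega_t(\omega_n(u))\le\kappa_\omega u$ for $u\ge0$. The method maintains trust-region radii $\delta^v_k,\delta^f_k$ and a funnel radius $v_k^{\max}$.

### 2.1 Step computations

Let $v_k:=v(x_k,s_k)$, $A_k:=(J(x_k)\ \ S_k)$ and $\pi_k^v:=\|A_k^Tc(x_k,s_k)\|$. The two models are

$$m_k^v(d):=\|c(x_k,s_k)+A_kd\|,\qquad m_k^f(d):=f(x_k,s_k)+\bar g_k^Td+\tfrac12d^TG_kd,\tag{2.1}$$

where $\bar g_k:=(g(x_k),-\mu e)$ and $G_k:=\operatorname{diag}(B_k,S_kD_kS_k)$. The symmetric matrix $B_k$ is a Hessian of the Lagrangian or, as [6, Sect. 3.2] allows, a bounded approximation. The diagonal matrix $D_k$ is that of [6, (5.4)]. We only use that $0\preceq S_kD_kS_k\preceq\mu I$.

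For a step $d_k=n_k+t_k$, the predicted reductions are

$$\Delta m_k^{v,n}:=v_k-m_k^v(n_k),\qquad\Delta m_k^{v,d}:=v_k-m_k^v(d_k),$$

$$\Delta m_k^{f,t}:=m_k^f(n_k)-m_k^f(d_k),\qquad\Delta m_k^{f,d}:=m_k^f(0)-m_k^f(d_k).$$

*Normal step.* A normal step may be computed if $\pi_k^v>0$, and must be computed if

$$\pi_k^v>\omega_n(\pi_{k-1}^f)\quad\text{or}\quad v_k\ge\kappa_{\rm vv}v_k^{\max}.\tag{2.2}$$

It lies in the range of $A_k^T$ and satisfies $\|n_k\|\le\delta_k^v$ and $e+n_k^s\ge\kappa_{\rm fbn}e$. It reduces $m^v_k$ at least as much as the best step along $-A_k^Tc(x_k,s_k)$ that obeys these two constraints. If it is not computed, then $n_k=0$.

*Multipliers.* Put

$$\delta_k:=\min\{\kappa_{\rm vf}\delta_k^v,\delta_k^f\},\qquad w_k:=\nabla m_k^f(n_k)+A_k^Ty_k,\qquad\pi_k^f:=\|w_k\|.$$

If $\|n_k\|>\kappa_{\rm B}\delta_k$, then $y_k=y_{k-1}$. Otherwise $y_k$ approximately minimizes $\pi_k^f$, and at least one of the following holds:

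$$\pi_k^f\le\epsilon_\pi\ \text{ and }\ v_k\le\epsilon_v;\tag{2.3a}$$

$$\pi_k^f\le\omega_t(\pi_k^v);\tag{2.3b}$$

$$\nabla m_k^f(n_k)^Tw_k\ge\kappa_\chi(\pi_k^f)^2.\tag{2.3c}$$

In either case the algorithm stops if (2.3a) holds.

*Tangential step.* If $\|n_k\|>\kappa_{\rm B}\delta_k$ or (2.3b) holds, then $t_k=0$. Otherwise we write $k\in\mathcal T$, and $t_k$ satisfies

$$\|n_k+t_k\|\le\delta_k^t\quad\text{and}\quad e+n_k^s+t_k^s\ge\kappa_{\rm fbt}(e+n_k^s).$$

It reduces $m_k^f(n_k+\cdot)$ at least as much as the *Cauchy step*, which is the best step along $-w_k$ that obeys these two constraints. In addition, one of the following holds:

$$\delta_k^t=\delta_k\quad\text{and}\quad\Delta m_k^{v,d}\ge(1-\kappa_{\rm tg})\Delta m_k^{v,n};\tag{2.4}$$

$$n_k=0,\quad\delta_k^t=\min\{\delta_k,\kappa_{\rm v}v_k^{\max}\}\quad\text{and}\quad m_k^v(d_k)\le\kappa_{\rm tt}v_k^{\max}.\tag{2.5}$$

Finally, $t_k$ is reset to zero if $\|t_k\|>\kappa_{\rm tn}\|n_k\|$ and the following inequality fails:

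$$\Delta m_k^{f,d}\ge\kappa_\delta\Delta m_k^{f,t}.\tag{2.6}$$

As in [6, Sect. 3.2.3], $y_k$ is computed accurately enough that the Cauchy step is itself an admissible $t_k$. Any convergent least-squares solver achieves this in finitely many steps [6, Lemma 3.8].

### 2.2 Iteration types and step acceptance

Let $(x_k^+,s_k^+)$ be the trial point given by $d_k$. Iteration $k$ is a *y-iteration* if $d_k=0$. It is an *f-iteration* if $t_k\ne0$, (2.6) holds, and

$$v(x_k^+,s_k^+)\le v_k^{\max}.\tag{2.7}$$

Otherwise it is a *v-iteration*. The acceptance ratios are

$$\rho_k^f:=\frac{f(x_k,s_k)-f(x_k^+,s_k^+)}{\Delta m_k^{f,d}},\qquad\rho_k^v:=\frac{v_k-v(x_k^+,s_k^+)}{\Delta m_k^{v,d}}.$$

**Algorithm 1** ([6, Algorithm 2]) Reset the slacks, and set $v_0^{\max}=\max\{\kappa_{\rm ca},\kappa_{\rm cr}v_0\}$ and $\pi_{-1}^f=0$. For $k=0,1,\dots$ do the following, leaving unchanged any quantity that is not mentioned.

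1. If $v_k>0$ and $\pi_k^v=0$, stop at an infeasible stationary point.
2. Compute $n_k$, $y_k$ and $t_k$, returning $(x_k,s_k,y_k)$ if (2.3a) holds. Just before the first normal step that follows a successful f-iteration, $\delta_k^v$ may be increased by the rule [6, (3.31)].
3. An f-iteration is *successful* if $\rho_k^f\ge\eta_1$. Multiply $\delta_k^f$ by a factor in $[1,\infty)$ if $\rho_k^f\ge\eta_2$, in $[\gamma_2,1]$ if $\eta_1\le\rho_k^f<\eta_2$, and in $[\gamma_1,\gamma_2]$ otherwise. On success $\delta_k^v$ may be increased.
4. A v-iteration is *successful* if $n_k\ne0$ and $\rho_k^v\ge\eta_1$. On success $\delta_k^v$ is not decreased. On failure it is multiplied by a factor in $[\gamma_1,\gamma_2]$.
5. After a successful iteration, move to the trial point and reset the slacks. After a successful v-iteration, also set
$$v_{k+1}^{\max}=\max\{\kappa_{\rm t1}v_k^{\max},\ v_{k+1}+\kappa_{\rm t2}(v_k-v_{k+1})\}.\tag{2.8}$$

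The further acceptance inequality in [6, (2.15)] is omitted because it holds automatically when $n_k\ne0$. We denote the successful f- and v-iterations by $\mathcal S_f$ and $\mathcal S_v$.

From the analysis in [6] we take only the following elementary facts.

**Lemma 2.1** ([6, Lemmas 3.5, 3.7 and 3.9]) *The sequence $\{v_k^{\max}\}$ is nonincreasing and $v_k\le v_k^{\max}$. Computed normal and tangential steps (the latter before any reset) satisfy*

$$\Delta m_k^{v,n}\ge\kappa\,\frac{\pi_k^v}{v_k}\min\{\pi_k^v,\delta_k^v,1\}>0,\qquad\Delta m_k^{f,t}\ge\kappa\,\pi_k^f\min\{\pi_k^f,\delta_k^t,1\}>0.$$

*Here $\kappa>0$ depends only on $\kappa_{\rm fbn},\kappa_{\rm fbt},\kappa_{\rm B},\kappa_\chi$ and on upper bounds for $\|A_k\|$ and $\|G_k\|$.*

### 2.3 Assumptions and a safeguard

The first assumption concerns choices that are in the hands of the user.

**Assumption 2.1** The function $\omega_t$ is linear. The trust-region radii never exceed $\delta_{\max}$, we have $\|B_k\|\le\kappa_{\rm H}$, and the starting slacks lie in $[\mu^2,\kappa_{\rm s}]$. These bounds, $\omega_t$, the initial trust-region radii, and all the parameters above except $\epsilon_\pi$, $\epsilon_v$ and $\kappa_{\rm v}$ are independent of $\mu$.

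**Assumption 2.2** The points $x_k$ and $x_k^+$ lie in a compact cube $X$. There are $\kappa_{\rm c},\kappa_{\rm J}>0$ such that $\sigma_{\min}(A_k)\ge\kappa_{\rm J}$ whenever $v_k\le\kappa_{\rm c}$, and $\pi_k^v\ge\kappa_{\rm J}v_k$ for all $k$.

Given Assumption 2.1, Assumption 2.2 follows from [6, Assumptions 4.1–4.3] unless the algorithm stops in Step 1. Indeed, the first of those assumptions bounds the iterates, and $\delta_{\max}$ then bounds the trial points. The third gives the bound on $\sigma_{\min}(A_k)$ [6, Remark 4.20]. The second requires $\sigma_{\min}(J(x)\ \ S)>0$ at the limit points of any subsequence on which $\pi_k^v\to0$. Since $\pi_k^v/v_k\ge\sigma_{\min}(A_k)$ and $v_k$ is bounded, no subsequence of $\pi_k^v/v_k$ can tend to zero.

The increase in Step 2 raises $\delta_k^v$ to at most a fixed multiple of $v_k^2/\pi_k^v\le v_k/\kappa_{\rm J}$. A large $\delta_{\max}$ therefore restricts only the optional increases.

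From now on, a *constant* is a positive number that depends only on $N$, $M$, $r$, the $\mu$-independent quantities in Assumptions 2.1 and 2.2, and a bound on $f$, $c$ and their derivatives up to order $r$ within unit distance of $X$. Constants do not depend on $\mu$, $\epsilon_\pi$, $\epsilon_v$ or $\kappa_{\rm v}$.

Our best bound requires that a step which shrinks an already tiny slack also predicts a proportional decrease. For a constant $\kappa_{\rm a}\in(0,\kappa_\chi/2]$, the condition on the computed tangential steps is

$$\Delta m_k^{f,t}\ge-\kappa_{\rm a}\pi_k^f\,[t_k^s]_i\quad\text{for every $i$ with }[s_k]_i<\mu^2.\tag{2.9}$$

It is void if all slacks are at least $\mu^2$. It can always be met by falling back on the Cauchy step. Indeed, the minimizer of a quadratic on an interval $[0,\bar u]$ achieves at least half of the decrease predicted there by the linear term. By (2.3c), the Cauchy step thus has $\Delta m_k^{f,t}\ge\frac12\kappa_\chi\pi_k^f\|t_k\|$.

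## 3 Nearly critical values of the barrier function

The barrier function can take arbitrarily large values at nearly critical points, because a slack can be arbitrarily small. We therefore split it. With $\nu:=\kappa_{\rm fbn}\kappa_{\rm fbt}\mu^2$, write $f(x,s)=\tilde f(x,s)+b(s)$, where

$$\tilde f(x,s):=f(x)-\mu\sum_{i=1}^M\ln\max\{[s]_i,\nu\},\qquad b(s):=\mu\sum_{i=1}^M\max\Big\{0,\ln\frac{\nu}{[s]_i}\Big\}.\tag{3.1}$$

This section treats $\tilde f$. Throughout it, $\mu\le\xi\le\bar\xi$, where $\bar\xi\le\min\{1,\kappa_{\rm c}\}$ is a sufficiently small constant.

Let $\mathcal Z(\xi)$ be the set of pairs $(x,s)$ with $x\in X$, $s>0$ and $\sigma_{\min}(J(x)\ \ S)\ge\kappa_{\rm J}$ such that, for some $y\in\mathbb R^M$,

$$\|c(x,s)\|\le\xi,\qquad\|g(x)+J(x)^Ty\|\le\xi,\qquad\|Sy\|\le\xi.\tag{3.2}$$

For such a pair, $[s]_i$ differs from $|c_i(x)|$ by at most $\xi$, and the singular value bound gives $\|y\|\lesssim1$. Hence

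$$(\xi+|c_i(x)|)\,|[y]_i|\lesssim\xi\quad\text{for all }i.\tag{3.3}$$

Cover $X$ by a grid of closed cubes of side $h:=\xi^{1/(r-1)}\ge\xi$. Call a cube $Q$ *marked* if it contains the $x$-component of a point of $\mathcal Z(\xi)$, and put

$$m_i(Q):=\min_Q|c_i|,\qquad\ell(Q):=h+\sum_{i=1}^M\ln\Big(1+\frac h{\xi+m_i(Q)}\Big).$$

We first bound the objective values that arise from one cube.

**Lemma 3.1** *For a marked cube $Q$, the set $\{f(x):(x,s)\in\mathcal Z(\xi),\ x\in Q\}$ is covered by $\mathcal O(1)$ intervals of length $\mathcal O(\xi\ell(Q))$.*

*Proof* Let $\hat f$ and $\hat c_i$ be the Taylor polynomials of degree $r-1$ at the center of $Q$. On $Q$, their errors are $\mathcal O(h^r)=\mathcal O(\xi h)$, and the errors in their gradients are $\mathcal O(\xi)$. As $\bar\xi$ is small, $|\hat c_i-c_i|\le\xi/2$ on $Q$. By (3.2) and (3.3), there is a constant $\kappa$ such that each $x$ in the statement belongs to

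$$Y:=\Big\{x\in Q:\ \exists y,\ \ \Big\|\nabla\hat f(x)+\sum_i[y]_i\nabla\hat c_i(x)\Big\|\le\kappa\xi,\ \ (\xi+|\hat c_i(x)|)|[y]_i|\le\kappa\xi\ \ \forall i\Big\}.$$

The sets $Y$ form a single semialgebraic family, whose parameters are $Q$, $\xi$, $\kappa$ and the coefficients of the polynomials. We use two standard facts [8, Chapters 3, 6 and 7]. A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of finitely many semialgebraic functions splits into finitely many cells on which they are $C^1$ and of constant sign.

Applied with the parameters treated as variables, these facts give a map $u\mapsto x(u)$ from $\hat f(Y)$ to $Y$ with $\hat f(x(u))=u$. They also give a partition of $\hat f(Y)$ into points and open intervals, whose number is bounded in terms of $N$, $M$ and $r$. On each interval, $x(u)$ is $C^1$ with monotone coordinates, and each $\hat c_i(x(u))$ is monotone and of constant sign.

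Differentiating $\hat f(x(u))=u$ on such an interval and using $x(u)\in Y$, we get

$$1=\nabla\hat f(x(u))^Tx'(u)\le\kappa\xi\|x'(u)\|+\kappa\xi\sum_i\frac{|(\hat c_i\circ x)'(u)|}{\xi+|\hat c_i(x(u))|}.$$

By monotonicity, the integral of $\|x'\|$ is at most $Nh$. The integral of the $i$th fraction is at most

$$\ln\frac{\xi+\max_Q|\hat c_i|}{\xi+\min_Q|\hat c_i|}\le\ln\Big(1+\frac{\mathcal O(h)}{\xi+m_i(Q)}\Big)\lesssim\ln\Big(1+\frac h{\xi+m_i(Q)}\Big).$$

Thus each interval has length $\mathcal O(\xi\ell(Q))$. Passing from $\hat f$ to $f$ enlarges each point and interval by $\mathcal O(\xi h)$. □

The next lemma shows that few cubes have a large weight $\ell(Q)$.

**Lemma 3.2** *The sum of $\ell(Q)$ over the marked cubes is $\mathcal O(h^{1-N}\ln(2/\mu))$.*

*Proof* There are $\mathcal O(h^{-N})$ cubes, so the terms $h$ contribute $\mathcal O(h^{1-N})$. Fix $i$. We claim that, for $\sigma\ge h$, at most $\mathcal O(\sigma h^{-N})$ marked cubes have $m_i(Q)\le\sigma$.

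It suffices to prove this for $\sigma$ below a small constant. Such a cube contains a point $x$ with $(x,s)\in\mathcal Z(\xi)$ and $[s]_i\lesssim\sigma$. The $i$th row of $(J(x)\ \ S)$ has norm at least $\kappa_{\rm J}$. Hence $\|\nabla c_i\|\ge\kappa_{\rm J}/2$ and $|c_i|\lesssim\sigma$ throughout the cube. The union of these cubes is covered by $\mathcal O(1)$ cubes of constant size, on each of which one partial derivative of $c_i$ is bounded away from zero. By Fubini's theorem the union has volume $\mathcal O(\sigma)$, which proves the claim.

Now sum the $i$th logarithmic term. The cubes with $m_i(Q)\le h$ contribute $\mathcal O(h^{1-N}\ln(2/\mu))$. For $\sigma=2h,4h,\dots$, those with $\sigma/2<m_i(Q)\le\sigma$ contribute $\mathcal O(\sigma h^{-N}\cdot h/\sigma)$. Only $\mathcal O(\ln(2/\mu))$ values of $\sigma$ occur. □

Together these lemmas give the Sard-type estimate. Let $\lambda_\xi(s):=\xi$ if $\min_i[s]_i\le\xi$, and $\lambda_\xi(s):=\xi^2$ otherwise. Define

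$$V(\xi):=\bigcup_{(x,s)\in\mathcal Z(\xi)}\big[\tilde f(x,s)-\lambda_\xi(s),\ \tilde f(x,s)\big].$$

**Theorem 3.3** *Under Assumption 1.1, for $\mu\le\xi\le\bar\xi$,*

$$|V(\xi)|\lesssim\xi^{1-\beta}\ln^2(2/\mu).$$

*If $f$ and $c$ are polynomials of degree less than $r$, this holds with $\beta=0$.*

*Proof* Since $|\tilde f|\lesssim1$ on $\mathcal Z(\xi)$, the case $\beta=1$ is immediate. Otherwise fix a marked cube $Q$ and consider the pairs in $\mathcal Z(\xi)$ with $x\in Q$.

If $m_i(Q)>2\xi$, then $[s]_i\ge m_i(Q)/2$ and $[s]_i$ varies by $\mathcal O(h)$. So $\ln\max\{[s]_i,\nu\}$ varies by $\mathcal O(\ell(Q))$. If $m_i(Q)\le2\xi$, then this logarithm varies by $\mathcal O(\ln(2/\mu))$, and $\ell(Q)\ge\ln(4/3)$. As $\mu\le\xi$, the barrier term in $\tilde f$ varies by $\mathcal O(\xi\ell(Q)\ln(2/\mu))$.

We also have $\lambda_\xi(s)\lesssim\xi\ell(Q)$, because $\xi^2\le\xi h$ and because $[s]_i\le\xi$ implies $m_i(Q)\le2\xi$. By Lemma 3.1, the cube contributes $\mathcal O(\xi\ell(Q)\ln(2/\mu))$ to $|V(\xi)|$. Lemma 3.2 and the identity $h^{1-N}=\xi^{-\beta}$ give the first claim.

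For polynomials the Taylor approximations are exact. The same argument then applies to the single cube $X$, enlarged to have side at least one, and $\ell(X)\lesssim\ln(2/\mu)$. □

## 4 Complexity of the trust-funnel algorithm for the barrier subproblem

We consider $K<\infty$ completed iterations of Algorithm 1 during which Assumptions 1.1, 2.1 and 2.2 hold, and we bound $K$. Put

$$\epsilon_*:=\min\{\epsilon_\pi,\epsilon_v,\mu\},\qquad\tau:=\min\{\epsilon_*,\kappa_{\rm v}\epsilon_*^2\},\qquad L:=\ln(2/\epsilon_*).$$

### 4.1 Trust-region and funnel radii

We begin with estimates that are uniform in $\mu$.

**Lemma 4.1** *The quantities $v_k^{\max}$, $\|s_k\|$, $\|A_k\|$, $\|\bar g_k\|$, $\|G_k\|$ and $\|d_k\|$ are $\mathcal O(1)$, and the following hold.*

(i) *$|f(x_k^+,s_k^+)-m_k^f(d_k)|\lesssim\|d_k\|^2$ and $|v(x_k^+,s_k^+)-m_k^v(d_k)|\lesssim\|d_k\|^2$.*

(ii) *$\|n_k\|\lesssim v_k$. If $n_k\ne0$, then $\Delta m_k^{v,d}\gtrsim\min\{v_k,\delta_k^v\}$.*

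(iii) *If $k\in\mathcal T$, then $\max\{v_k,\epsilon_*\}\lesssim\pi_k^f\lesssim1$, and the computed step has $\Delta m_k^{f,t}\gtrsim\pi_k^f\min\{\pi_k^f,\delta_k^t\}$.*

(iv) *If a v-iteration satisfies (2.7), then $\|d_k\|\lesssim v_k$.*

*Proof* The initial bounds follow from the assumptions, from $v_k\le v_0^{\max}$, and from $\|d_k\|\le\max\{1,\kappa_{\rm vf}\}\delta_k^v$. Part (i) is Taylor's theorem. For the barrier term we use that $|\ln(1+u)-u|\lesssim u^2$ when $1+u\ge\kappa_{\rm fbn}\kappa_{\rm fbt}$.

For (ii), the inequality $m_k^v(n_k)\le v_k$ gives $\|A_kn_k\|\le2v_k$. If $v_k\le\kappa_{\rm c}$, the range condition yields $\|n_k\|\le2v_k/\kappa_{\rm J}$. Otherwise $\|n_k\|\le\delta_{\max}\lesssim v_k$. If $n_k\ne0$, then either $t_k=0$ or (2.4) holds, so Lemma 2.1 gives the second claim.

For (iii), condition (2.3b) fails, so $\pi_k^f\gtrsim\pi_k^v\gtrsim v_k$. Condition (2.3a) also fails, so $\max\{\pi_k^f,v_k\}>\epsilon_*$. Then (2.3c) holds, which gives $\kappa_\chi\pi_k^f\le\|\nabla m_k^f(n_k)\|\lesssim1$. Now apply Lemma 2.1.

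In (iv), either $t_k=0$, or (2.6) fails and $t_k$ was not reset. In both cases $\|t_k\|\le\kappa_{\rm tn}\|n_k\|$, and (ii) applies. □

The first bound in the next lemma replaces the exponent $3/4$ in [6, (4.69)] by $1/2$.

**Lemma 4.2** *For all $k$, $\delta_k^v\gtrsim(v_k^{\max})^{1/2}$ and $\delta_k^f\gtrsim\epsilon_*$.*

*Proof* The radius $\delta_k^v$ is reduced only in unsuccessful v-iterations, and then to at least $\gamma_1\delta_k^v$. Since $v_k^{\max}$ is bounded and nonincreasing, it suffices to prove the first bound in such an iteration. We may also suppose that $\delta_k^v$ is below a small constant. Recall that $\|d_k\|\lesssim\delta_k^v$.

Suppose that $n_k=0$. Then $t_k\ne0$ and (2.6) holds, so (2.7) fails. As (2.2) fails, both (2.4) and (2.5) imply $m_k^v(d_k)\le\kappa_{\rm tt}v_k^{\max}$. Lemma 4.1(i) gives $\|d_k\|^2\gtrsim v_k^{\max}$.

Suppose that $n_k\ne0$. Then $\rho_k^v<\eta_1$, and Lemma 4.1(i)–(ii) give

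$$\min\{v_k,\delta_k^v\}\lesssim\Delta m_k^{v,d}\lesssim\|d_k\|^2\lesssim(\delta_k^v)^2.$$

Because $\delta_k^v$ is small, the minimum equals $v_k$. Thus $v_k\lesssim\|d_k\|^2$, and $m_k^v(d_k)\le(1-\kappa)v_k^{\max}$ for a constant $\kappa\in(0,1)$. If (2.7) fails, we again get $\|d_k\|^2\gtrsim v_k^{\max}$. If it holds, Lemma 4.1(iv) gives $0<\|d_k\|\lesssim\|d_k\|^2$, so $\|d_k\|\gtrsim1$. This proves the first bound.

The radius $\delta_k^f$ is reduced only in f-iterations with $\rho_k^f<\eta_2$, and then to at least $\gamma_1\delta_k^f$. In such an iteration, (2.6) and Lemma 4.1 give

$$\pi_k^f\min\{\pi_k^f,\delta_k^t\}\lesssim\Delta m_k^{f,d}\lesssim(\delta_k^t)^2.$$

Hence $\delta_k^f\ge\delta_k^t\gtrsim\pi_k^f\gtrsim\epsilon_*$. □

We can now make [6, Theorem 4.30], which says that $\mathcal S_v$ is finite, quantitative.

**Lemma 4.3** *We have $v_k^{\max}\gtrsim\epsilon_*^2$ for all $k$. Each $k\in\mathcal S_v$ multiplies $v_k^{\max}$ by at most a constant less than one. Consequently $\mathcal S_v$ has $\mathcal O(L)$ elements, $\delta_k^v\gtrsim\epsilon_*$ for all $k$, and $\delta_k^t\gtrsim\tau$ for $k\in\mathcal T$.*

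*Proof* Suppose that $k\in\mathcal S_v$ and $v_k^{\max}\le\kappa\epsilon_*^2$, where $\kappa\le1$. We obtain a contradiction when $\kappa$ is a small enough constant.

We have $\|n_k\|\lesssim v_k^{\max}$, while Lemma 4.2 gives $\delta_k\gtrsim(v_k^{\max})^{1/2}$. So $\|n_k\|\le\kappa_{\rm B}\delta_k$. Since $v_k\le\epsilon_v$ and the algorithm did not stop, $\pi_k^f>\epsilon_*$. Since $\omega_t(\pi_k^v)\lesssim v_k$, condition (2.3b) fails, and $k\in\mathcal T$. As $n_k\ne0$, we have $\delta_k^t=\delta_k$. The computed steps therefore satisfy

$$\Delta m_k^{f,t}\gtrsim\epsilon_*(v_k^{\max})^{1/2},\qquad|m_k^f(0)-m_k^f(n_k)|\lesssim v_k^{\max}\le\sqrt\kappa\,\epsilon_*(v_k^{\max})^{1/2}.$$

Thus (2.6) holds, and $t_k\ne0$ is not reset. A successful v-iteration reduces $v$, so (2.7) holds too. Then $k$ is an f-iteration, which is a contradiction. The first claim now follows from $v_0^{\max}\ge\kappa_{\rm ca}$ and $v_{k+1}^{\max}\ge\kappa_{\rm t1}v_k^{\max}$.

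For $k\in\mathcal S_v$, Lemma 4.2 gives $\delta_k^v\gtrsim v_k$, and so $v_k-v_{k+1}\gtrsim v_k$ by Lemma 4.1(ii). The second claim follows from (2.8) and $v_k\le v_k^{\max}$. The remaining claims follow from these two and Lemma 4.2. □

The other iterations cost only a logarithmic factor.

**Lemma 4.4** *Any string of consecutive iterations outside $\mathcal S_f\cup\mathcal S_v$ has length $\mathcal O(L)$.*

*Proof* Each unsuccessful f- or v-iteration multiplies one radius by at most $\gamma_2$. Both radii lie between a constant multiple of $\epsilon_*$ and $\delta_{\max}$. Within the string there is at most one increase, namely that of Step 2. So the string contains $\mathcal O(L)$ f- and v-iterations.

It remains to exclude two consecutive y-iterations, $k$ and $k+1$. In a y-iteration, Lemma 4.1(ii) forces $n_k=0$, and hence $t_k=0$. A computed tangential step would be nonzero and would not be reset, so (2.3b) holds. Iteration $k+1$ starts from the same point and violates (2.2). Therefore

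$$\pi_k^f\le\omega_t(\pi_k^v)\le\omega_t(\omega_n(\pi_k^f))\le\kappa_\omega\pi_k^f.$$

It follows that $\pi_k^f=\pi_k^v=v_k=0$, and the algorithm would have stopped. □

### 4.2 Successful f-iterations

Set $\alpha:=1$ if (2.9) holds for all $k\in\mathcal T$, and $\alpha:=2$ otherwise. Define

$$\Delta_k:=f(x_k,s_k)-f(x_{k+1},s_{k+1}),\qquad b_k^+:=\max\{0,\ b(s_{k+1})-b(s_k)\}.$$

The following lemma controls the part of the barrier function that Theorem 3.3 leaves out.

**Lemma 4.5** *For every $k$ we have $b_k^+\lesssim\mu$, and $b_k^+=0$ unless $\min_i[s_k]_i<\mu^2$. For $k\in\mathcal S_f$,*

$$\Delta_k\gtrsim\pi_k^f\tau\qquad\text{and}\qquad b_k^+\lesssim\frac{\mu\,\Delta_k}{(\pi_k^f)^\alpha}.\tag{4.1}$$

*Proof* Only successful iterations matter. For these,

$$[s_{k+1}]_i\ge[s_k]_i(1+[d_k^s]_i)\ge\kappa_{\rm fbn}\kappa_{\rm fbt}[s_k]_i.$$

By the choice of $\nu$, the $i$th term of $b$ can increase only if $[s_k]_i<\mu^2$. The increase is then $\mathcal O(\mu\max\{0,-[d_k^s]_i\})$. This proves the first two claims.

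Let $k\in\mathcal S_f$. By (2.6) and Lemma 4.1(iii),

$$\Delta_k\ge\eta_1\kappa_\delta\Delta m_k^{f,t}\gtrsim\pi_k^f\min\{\pi_k^f,\delta_k^t\}.\tag{4.2}$$

With Lemma 4.3, this gives the first bound in (4.1). Since $\pi_k^f$ and $\delta_k^t$ are bounded, it also gives $\Delta_k\gtrsim(\pi_k^f)^2\delta_k^t\ge(\pi_k^f)^2\|d_k\|$. This proves the second bound for $\alpha=2$.

If (2.9) holds and $[s_k]_i<\mu^2$, then

$$-[d_k^s]_i\le\|n_k\|+\frac{\Delta m_k^{f,t}}{\kappa_{\rm a}\pi_k^f}.$$

Here $\|n_k\|\lesssim v_k\lesssim\pi_k^f$ and $\|n_k\|\le\delta_k^t$. By (4.2), both terms are $\mathcal O(\Delta_k/\pi_k^f)$. This proves the second bound for $\alpha=1$. □

We count the f-iterations with a potential that gives little weight to those values of $\tilde f$ at which the algorithm moves quickly. Reparametrizing function values in this way is an idea familiar from the Kurdyka–Łojasiewicz inequality [14]. Here the reparametrization is built from the run itself.

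**Lemma 4.6** *The set $\mathcal S_f$ has $\mathcal O\big(\mu^{(1-\beta)/\alpha}L^4/(\epsilon_*\tau)\big)$ elements.*

*Proof* Let $\xi_j:=2^j\mu$ for $j\ge0$. The *level* of $k\in\mathcal S_f$ is the least $j$ with $\pi_k^f\le\xi_j$. Only $\mathcal O(L)$ levels occur, and all of them have $\xi_j\lesssim1$. For a large constant $\kappa_1\ge1$ and a small constant $\kappa_2\le1$, put

$$\psi_j:=\min\{1,\kappa_1\mu/\xi_j^\alpha\},\qquad\theta:=\kappa_2\epsilon_*\tau.$$

Write $\tilde f_k:=\tilde f(x_k,s_k)$. For $k\in\mathcal S_f$ of level $j$, let $\lambda_k:=(\theta+b_k^+)/\psi_j$. Let $U_j$ be the union of the intervals $[\tilde f_k-\lambda_k,\tilde f_k]$ over all such $k$.

*Step 1: $\lambda_k\le\Delta_k+b_k^+$.* If $\psi_j=1$, this says $\theta\le\Delta_k$, which follows from (4.1) and $\pi_k^f\gtrsim\epsilon_*$. If $\psi_j<1$, then $j\ge1$, and so $\pi_k^f>\xi_j/2$. For large $\kappa_1$, (4.1) gives $b_k^+\le\frac12\psi_j\Delta_k$. It also gives $\psi_j\Delta_k\gtrsim\mu\tau\xi_j^{1-\alpha}\gtrsim\epsilon_*\tau$, so that $\theta\le\frac12\psi_j\Delta_k$ for small $\kappa_2$. Hence $\lambda_k\le\Delta_k$.

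*Step 2: $|U_j|\lesssim\xi_j^{1-\beta}L^2$.* Let $k$ have level $j$. By Lemma 4.1, $v_k\lesssim\xi_j$ and

$$\|\bar g_k+A_k^Ty_k\|\le\pi_k^f+\|G_kn_k\|\lesssim\xi_j.$$

Since $\mu\le\xi_j$, all three residuals in (3.2) are $\mathcal O(\xi_j)$. Next, $1/\psi_j\lesssim\xi_j/\mu$ and $\theta\le\mu^2$. Hence $\lambda_k\lesssim\xi_j^2$ if $b_k^+=0$. Otherwise Lemma 4.5 gives $\lambda_k\lesssim\xi_j$ and $\min_i[s_k]_i<\mu^2\le\xi_j$.

So there is a constant $\kappa_3\ge1$ such that $U_j\subset V(\kappa_3\xi_j)$ whenever $\kappa_3\xi_j\le\bar\xi$. The singular value condition holds there because $\bar\xi\le\kappa_{\rm c}$. Theorem 3.3 gives the claim for these levels. For the others, $\xi_j\gtrsim1$ and $|U_j|\lesssim1$.

*Step 3: the potential.* Let $\psi(u):=\max_j\psi_j\mathbf 1_{U_j}(u)$, and define

$$\Psi(u):=\int_{-\infty}^u\psi(u')\,du',\qquad W_k:=\Psi(\tilde f_k)+b(s_k)\ge0.$$

The function $\Psi$ is nondecreasing and 1-Lipschitz. Since $\min\{1,u\}\le u^{(1-\beta)/\alpha}$ for $u>0$, Step 2 gives

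$$\sup\Psi\le R:=\sum_j\psi_j|U_j|\lesssim\mu^{(1-\beta)/\alpha}L^3.\tag{4.3}$$

Let $k\in\mathcal S_f$ have level $j$, and put $a:=b(s_{k+1})-b(s_k)$. Then $\tilde f_{k+1}=\tilde f_k-\Delta_k-a$, and

$$W_k-W_{k+1}=\Psi(\tilde f_k)-\Psi(\tilde f_k-\Delta_k-a)-a.$$

As $\Psi$ is 1-Lipschitz, the right-hand side is nonincreasing in $a$. Replacing $a$ by $b_k^+\ge a$ and using Step 1, we obtain

$$W_k-W_{k+1}\ge\Psi(\tilde f_k)-\Psi(\tilde f_k-\lambda_k)-b_k^+\ge\psi_j\lambda_k-b_k^+=\theta.$$

An iteration in $\mathcal S_v$ increases $W_k$ by at most $R+\mathcal O(\mu)$, and there are $\mathcal O(L)$ such iterations. All remaining iterations leave $W_k$ unchanged. Finally $b(s_0)=0$, so $W_0\le R$. Hence $\mathcal S_f$ has $\mathcal O(L(R+\mu)/\theta)$ elements, and (4.3) completes the proof. □

These lemmas give the quantitative form of [6, Theorem 4.31(iii)].

**Theorem 4.7** *Under Assumptions 1.1, 2.1 and 2.2, Algorithm 1 returns a point satisfying (2.3a) after*

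$$K\lesssim\frac{\mu^{(1-\beta)/\alpha}}{\epsilon_*\min\{\epsilon_*,\kappa_{\rm v}\epsilon_*^2\}}\,\ln^5\frac2{\epsilon_*}\tag{4.4}$$

*iterations, where $\alpha=1$ if (2.9) is imposed and $\alpha=2$ otherwise. If $f$ and $c$ are polynomials of degree less than $r$, one may take $\beta=0$. In all cases the number of successful iterations is also $\mathcal O(1/(\epsilon_*\tau))$, with no logarithmic factor.*

*Proof* Assumption 2.2 excludes a stop in Step 1. Lemmas 4.3, 4.4 and 4.6 bound the length of every finite initial part of the run by (4.4). For polynomials, use the second statement of Theorem 3.3 in Lemma 4.6.

For the last claim, an iteration in $\mathcal S_v$ increases the barrier function by $\mathcal O(\|d_k\|)=\mathcal O(v_k^{\max})$, by Lemma 4.1(i) and (iv). These increases sum to $\mathcal O(1)$ by Lemma 4.3. The barrier function is $\mathcal O(1)$ initially and is uniformly bounded below. Each iteration in $\mathcal S_f$ reduces it by at least a constant multiple of $\epsilon_*\tau$. □

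If $\epsilon_\pi$ and $\epsilon_v$ are proportional to $\mu$ and $\kappa_{\rm v}\ge1/\mu$, the exponent of $1/\mu$ in (4.4) is $1+\beta$ for $\alpha=1$ and $(3+\beta)/2$ for $\alpha=2$.

### 4.3 Lower bounds

We now show that the first of these exponents is exact and that (2.9) cannot be dropped. The nested cubes in the first example are modeled on Whitney's construction [17].

**Theorem 4.8** *Fix $N$, $r\ge2$, the initial radii, and the parameters listed at the start of Sect. 2, except that $\kappa_{\rm v}$ is arbitrary. Let $\epsilon_\pi=\zeta_1\mu$ with $\zeta_1\in(0,1)$ fixed, and let $\beta$ be given by (1.1). For every small $\mu$ there are problems with $M=1$, and runs of Algorithm 1 on them, with the following properties.*

(i) *The first run satisfies (2.9) and completes $K\gtrsim\mu^{-1-\beta}/\ln^N(2/\mu)$ iterations.*

(ii) *If $N\ge3$, the second run completes $K\gtrsim\mu^{-3/2}$ iterations.*

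*During these iterations $\|B_k\|\le1$, and the derivative bounds and Assumptions 2.1 and 2.2 hold with constants independent of $\mu$.*

*Proof* In both examples the start is feasible, $c$ is affine, $y_k$ is the exact least-squares multiplier, and $A_kt_k=0$. Hence $v_k=0$, $n_k=0$, conditions (2.3c) and (2.4) hold, and every iteration is an f-iteration. We will have $\sigma_{\min}(A_k)\ge1$, and the radii are never increased. Put $\delta:=\min\{1,\delta_0\}$.

(i) Take $c\equiv-1$ and $s_0=1$. Then $w_k=(g(x_k),0)$, the slack stays fixed, and (2.9) is void. For $N=1$, take $f(x)=-\mu x$ and $B_k=1$. The Cauchy steps have length $\mu$, so crossing $[0,1]$ takes at least $1/\mu$ iterations.

For $N\ge2$, let $h:=\mu^{1/(\max\{r,N\}-1)}\ge\mu$, so that $h^{1-N}=\mu^{-\beta}$. Let $n$ be the largest integer with $\sqrt N\,2^{n+1}(n+1)h\le\delta$. Then $2^n\gtrsim1/(h\ln(2/\mu))$.

Start from a cube of side $2^{n+1}(n+1)h$, which has depth zero. For $j=1,\dots,n$, cut each cube of depth $j-1$ into $2^N$ equal subcubes, and remove from each a margin of width $h_j:=2^{n-j}h$. This leaves cubes $Q$ of depth $j$ and side $2^{n-j+1}(n-j+1)h$. Label the children of each cube by $\iota(Q)=0,\dots,2^N-1$.

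Let $\chi_Q$ be a smooth cutoff that equals one near $Q$ and is supported in the interior of the subcube from which $Q$ came. We choose it with derivatives of order $i\le r$ of size $\mathcal O(h_j^{-i})$. Define

$$F:=2\mu h\sum_{j=1}^n2^{N(n-j)}\sum_{Q\text{ of depth }j}\iota(Q)\chi_Q.$$

At each point, at most one term fails to be locally constant. The derivatives of $F$ of orders $1,\dots,r$ are therefore bounded by a constant times

$$\max_j\ \mu h\,(h_j/h)^Nh_j^{-r}=\max_j\ \mu h^{1-N}h_j^{N-r}\le1.$$

The last inequality uses $h_j\ge h$ if $r\ge N$, and $h_j\le1$ if $r<N$. Also $|F|\lesssim\mu h^{1-N}\le1$.

The $2^{Nn}$ cubes of depth $n$ have side $2h$. On them $F$ takes the distinct constant values $0,2\mu h,\dots,2\mu h(2^{Nn}-1)$. Order their centers by decreasing value. For each center $a$ with successor $a'$, choose a unit vector $u\perp a'-a$, and add to $F$ the term

$$-\mu\,u^T(x-a)\,\chi\big((x-a)/h\big).$$

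Here $\chi$ is a fixed cutoff, supported in the open unit ball and equal to one on the ball of radius $3/4$. The resulting function $f$ has uniformly bounded derivatives up to order $r$, because $\mu h^{1-r}\le1$.

Start at the first center. From a center $a$, take $\lfloor h/(2\mu)\rfloor$ Cauchy steps $\mu u$ with $B_k=I$. Each has $\rho_k^f=2$, and they end at $a+lu$ with $0\le l\le h/2$. Then step to $a'$, using

$$B_k=uu^T-\frac{(l+\mu)^2}{\|a'-a\|^2}\,(I-uu^T).$$

We have $\|B_k\|\le1$, since $\|a'-a\|\ge2h$. This step has length at most $\delta$. Its predicted decrease is $-\mu l-\frac12l^2+\frac12(l+\mu)^2=\frac12\mu^2$, which equals the Cauchy decrease. Its actual decrease is $2\mu h-\mu l\ge\mu^2$. So it is admissible and has $\rho_k^f\ge2$.

In all these iterations $\pi_k^f=\mu>\epsilon_\pi$. Their number is at least $(2^{Nn}-1)h/(2\mu)$, which proves (i).

(ii) It suffices to take $N=3$. Let $a:=\delta/4$. Fix a $C^\infty$ function $\phi\ge-1$ of $(x_1,x_2)$ that equals $-x_1-x_2$ near $\{0\}\times[0,a]$ and equals $-1$ near $(0,3a)$. Take $f=\sqrt\mu\,\phi$ and $c=-x_3$, and start from $x=(0,0,\mu)$ and $s=\mu$. At an iterate with slack $s$,

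$$w_k=\Big(\partial_1f,\ \partial_2f,\ \frac{-\mu s}{1+s^2},\ \frac{-\mu}{1+s^2}\Big),\qquad\pi_k^f\ge\frac\mu{\sqrt{1+s^2}}.$$

For small $\mu$, the algorithm therefore cannot stop while $s\le\mu$.

Put $\kappa:=\min\{\delta/2,\ 1-\kappa_{\rm fbt},\ 1-\eta_2\}$. For $T:=\lfloor a/(6\sqrt\mu)\rfloor$ iterations, use

$$B_k=\operatorname{diag}(1,0,0),\qquad t_k=(0,\ 6\sqrt\mu,\ -\kappa s,\ -\kappa).$$

The Cauchy decrease is at most $\|w_k\|^4/(2w_k^TG_kw_k)\le9\mu/2$. The predicted decrease lies in $[5\mu,6\mu]$, and the actual decrease is $6\mu+\mu\ln(1-\kappa)\ge(6-2\kappa)\mu$. So these steps are admissible and have $\rho_k^f\ge\eta_2$. They end with $\ln(\mu/s)\ge\kappa T$.

With the same $B_k$, take one step that changes only $x_2$, to $3a$. Its predicted decrease is at least $2a\sqrt\mu\ge9\mu/2$, and $\rho_k^f\ge1$. Now $f$ is at its minimum and $g=0$.

While $\delta_k\ge2\mu$, use $B_k=\operatorname{diag}(-1,0,0)$ and $t_k=(\delta_k,0,0,0)$. The predicted decrease is $\delta_k^2/2\ge\mu\delta_k$, and $\mu\delta_k$ bounds the Cauchy decrease. The step is thus admissible, and it is rejected. Eventually $\delta_k<2\mu$.

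From then on, take Cauchy steps with $B_k=0$. Each raises $\ln s$ by at most $2\mu$. Hence at least $\kappa T/(2\mu)\gtrsim\mu^{-3/2}$ iterations pass before $s$ exceeds $\mu$. □

## 5 Complexity of the trust-funnel algorithm for the nonlinear optimization problem

We now let the barrier parameter decrease. The following is [6, Algorithm 3] with particular parameter values.

**Algorithm 2** Choose $\mu_0\in(0,1]$, $0<\gamma_\mu'\le\gamma_\mu<1$, $\zeta_1\in(0,1)$ and $\zeta_2>0$. For $j=0,1,\dots$:

1. Run Algorithm 1 with $\mu=\mu_j$, $\epsilon_\pi=\zeta_1\mu_j$, $\epsilon_v=\zeta_2\mu_j$ and $\kappa_{\rm v}\ge1/\mu_j$. Any starting point with slacks in $[\mu_j^2,\kappa_{\rm s}]$ is allowed, for instance the previous output with its slacks clipped to this range.
2. Stop if the call ends at an infeasible stationary point. Otherwise choose $\mu_{j+1}\in[\gamma_\mu'\mu_j,\gamma_\mu\mu_j]$.

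Constants may now also depend on $\mu_0,\gamma'_\mu,\gamma_\mu,\zeta_1$ and $\zeta_2$. Our main result is the following.

**Theorem 5.1** *Let Assumption 1.1 hold, and let Assumptions 2.1 and 2.2 hold with the same constants in all calls made by Algorithm 2. Then the outputs are bounded, and each of their limit points is a KKT point of (NP). For every $\varepsilon\in(0,1)$, an $\varepsilon$-KKT point is returned after a total of*

$$\mathcal O\big(\varepsilon^{-(3+\beta)/2}\ln^5(2/\varepsilon)\big)$$

*iterations of Algorithm 1. If the tangential steps satisfy (2.9), the total is*

$$\mathcal O\big(\varepsilon^{-1-\beta}\ln^5(2/\varepsilon)\big).$$

*Here $\beta=\min\{1,(N-1)/(r-1)\}$. Moreover:*

(i) *in both cases the number of successful iterations is also $\mathcal O(\varepsilon^{-2})$;*

(ii) *if $f$ and $c$ are $C^\infty$, the two totals are $\mathcal O(\varepsilon^{-3/2-\sigma})$ and $\mathcal O(\varepsilon^{-1-\sigma})$ for every $\sigma>0$, with constants that also depend on $\sigma$;*

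(iii) *if $f$ and $c$ are polynomials of degree less than $r$, the bounds hold with $\beta=0$.*

*Proof* By Theorem 4.7, each call returns a triple $(x,s,y)$ satisfying (2.3a). The proof of Lemma 4.1(ii) shows that the last normal step $n$ of the call has $\|n\|\lesssim v(x,s)\le\zeta_2\mu_j$. The two blocks of $w_k$ then give

$$\|g(x)+J(x)^Ty\|\lesssim\mu_j,\qquad\|Sy-\mu_je\|\le\zeta_1\mu_j+\mu_j\|n\|.$$

Since $\zeta_1<1$, we have $y>0$ once $\mu_j$ is below a constant. The output is then an $\mathcal O(\mu_j)$-KKT point. Once $v(x,s)\le\kappa_{\rm c}$, Assumption 2.2 also gives $\|y\|\lesssim1$. This proves the claims about boundedness and limit points.

It follows that an $\varepsilon$-KKT point is returned by the first call with $\mu_j\le\kappa\varepsilon$, for a suitable constant $\kappa$. For this call, $\mu_j\gtrsim\varepsilon$. In every call, $\epsilon_*$ and $\tau$ are at least a constant multiple of the barrier parameter $\mu$. By Theorem 4.7, the call takes

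$$\mathcal O\big(\mu^{-2+(1-\beta)/\alpha}\ln^5(2/\mu)\big)$$

iterations, of which $\mathcal O(\mu^{-2})$ are successful. The barrier parameters decrease geometrically, so each sum is dominated by its last term. This proves both bounds, as well as (i) and (iii). For (ii), choose $r$ so large that $\beta<\sigma$. □

By the discussion in Sect. 2.3, Assumption 2.2 may be replaced by [6, Assumptions 4.1–4.3], imposed on the iterates of all calls together. The conclusion is then that Algorithm 2 either stops at an infeasible stationary point or obeys the bounds above. If $\kappa_{\rm v}$ is held fixed instead of growing like $1/\mu_j$, then (4.4) gives the same statements with each exponent increased by one.

## 6 Conclusion and discussion

We have turned the convergence theorems of [6] into complexity bounds for the same algorithm, under the same compactness and regularity conditions and with the parameter choices of Assumption 2.1 and Algorithm 2. For $C^2$ problems the algorithm needs $\mathcal O(\varepsilon^{-2})$ successful iterations. Once the order of smoothness exceeds the number of variables, the exponent falls below two. With the safeguard (2.9) it is $1+(N-1)/(r-1)$, which is exact for a barrier subproblem and tends to one as $r\to\infty$.

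Several limitations remain. The constants come from a grid and a cell decomposition, so they may grow very quickly with $N$, $M$ and $r$. Without the safeguard and for $N\ge3$, we locate the worst-case exponent only between $\max\{3/2,1+\beta\}$ and $(3+\beta)/2$. Our lower bounds use the freedom to choose Hessian approximations and inexact steps, and an implementation with exact Hessians and exact subproblem solutions might do better. Finally, the full-rank condition enters both Theorem 3.3 and Lemma 4.1, and we do not know whether the exponents survive under a weaker constraint qualification.
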